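\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BMO}{\mathrm{BMO}}

\begin{document}
\title{\bf Gambling without commitment in the robust mean-variance-skewness portfolio selection problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study time-consistent mean-variance-skewness portfolio selection with wealth-dependent coefficients, allowing all BMO strategies whose returns have bounded conditional moments up to order three. For an ambiguity-neutral investor in a complete Brownian market with zero interest and zero risk premium, we determine all equilibria. They are stop-loss gambles whose payoff laws form a one-parameter family, and not trading is the worst of them. The size of the best gamble does not vanish with the skewness preference. A suitably chosen bounded fair shock of arbitrarily small probability forces every equilibrium to gamble. For any constant market coefficients, on every horizon where the known deterministic solution exists and satisfies its positivity conditions, we construct a continuum of gambling equilibria at every level of ambiguity aversion. One untraded noise is used when that level is positive. Without ambiguity, the known solution is the only equilibrium if and only if the skewness preference is zero. Finally, in every incomplete Brownian market with bounded random coefficients and at least two stocks, each ambiguity-neutral equilibrium whose second-order condition is strict at time zero is Pareto dominated by another equilibrium.
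\end{abstract}

\section{Introduction}
Dynamic mean-variance preferences are time-inconsistent, and since Strotz \cite{Strotz} such problems have been treated as games among the investor's successive selves. Basak and Chabakauri \cite{BC} solve the game for constant risk aversion, and Bj\"ork et al.\ \cite{BMZ} do so for risk aversion inversely proportional to wealth. Mu et al.\ \cite{Mu} add a wealth-dependent preference for skewness. Kang et al.\ \cite{KHHY}, whose paper is our starting point, add model uncertainty in the framework of Pun \cite{Pun}.

One motivation for these models is the demand for lotteries. Yet the strategies in \cite{Mu,KHHY} are deterministic multiples of wealth times the risk premium, so the investor never takes a fair bet. For coefficients that do not depend on wealth, Wang et al.\ \cite{WLBYW} find equilibria on which odd moments have no effect at all. Whether these conclusions belong to the model or to the ansatz used to solve it is a question of uniqueness, on which little is known; see \cite{HZ}. Hu et al.\ \cite{HJZ} prove uniqueness for linear-quadratic problems. Liang et al.\ \cite{LWX} prove it for the model of \cite{BMZ} among deterministic proportions. Random proportions in the space BMO are treated in \cite{LXY}, under a concavity assumption that skewness preference violates.

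The literature on optimal stopping asks a parallel question. Probability weighting makes stop-loss plans attractive to an agent who can commit \cite{Barberis,HHT}. Ebert and Strack \cite{ES} show that, with strong probability weighting and two-threshold rules, a sophisticated agent without commitment never starts to gamble. Huang et al.\ \cite{HNZ} find other behaviour when those assumptions fail. In the portfolio problem each self also chooses the size of the position, and the prescribed size must be a best response at almost every instant.

This paper shows that the investor of \cite{Mu,KHHY} does gamble in equilibrium. There are three contributions.

First, we solve the ambiguity-neutral problem in a complete market with zero interest and zero risk premium (Theorem \ref{T1}). The equilibria are exactly the strategies that trade in an arbitrary way until wealth meets a rising floor, and that reach the floor by the horizon. One ordinary differential equation determines the floor. In the same setting, a suitable shock on an event of arbitrarily small probability makes gambling unavoidable (Theorem \ref{T2}).

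Second, for constant coefficients and horizons on which the solution of \cite{KHHY} exists, we identify the role of the second-order condition $\delta_3>0$, which is checked numerically in \cite{KHHY}. Without ambiguity, that solution is the only equilibrium with $\delta_3$ bounded away from zero (Theorem \ref{T3}), but there is a continuum of better equilibria with $\delta_3>0$ at all times. If there is an untraded noise, a continuum exists at every level of ambiguity aversion (Theorem \ref{T4}).

Third, we treat random market coefficients, for which \cite{KHHY} leaves explicit solutions to future work. With bounded coefficients, two stocks, an untraded noise and no ambiguity, no equilibrium with $\delta_3>0$ at time zero is unique or Pareto efficient among equilibria (Theorem \ref{T5}).

Some of the ideas have precedents. Strict local martingales generate multiple solutions of scalar quadratic backward stochastic differential equations (BSDEs) in Frei et al.\ \cite{FMW}. Those extra solutions lie outside BMO, whereas ours are bounded and lie in BMO. Multiplicity for a quadratic system from a two-player game appears in \cite{SW}. Running a martingale along a special curve comes from the theory of martingales on manifolds \cite{Darling}. Theorem \ref{T2} is in the spirit of Rubinstein's contagion argument \cite{Rub}.

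Section 2 sets up the model. Section 3 treats the fair market, Section 4 treats risk premia and ambiguity, and Section 5 concludes. The proofs are in the appendices.

\section{Problem formulation}
\subsection{Model assumptions}
Let $B=(B^S,B^Z)$ be a standard Brownian motion in $\R^M\times\R^n$ under $\PP$, with $M\ge1$, $n\ge0$ and its augmented filtration on $[0,T]$. We write $a=a^S+a^Z$ for the corresponding orthogonal decomposition of $a\in\R^{M+n}$, and call $a$ \emph{traded} if $a=a^S$. There are $M$ stocks driven by $B^S$, with invertible volatility matrix $\sigma$. The market is complete when $n=0$. The interest rate $r$ and the traded market price of risk $\theta$ are bounded. All processes are progressively measurable.

If $u_t$ is the vector of amounts invested and $W_t$ is wealth, we describe the strategy by the traded vector $p_t=\sigma_t^\top u_t/W_t$. Thus
$$\dd W_t=W_t\big[r_t\dd t+p_t\cdot(\theta_t\dd t+\dd B_t)\big],\qquad W_0>0 .$$
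We write $a\in\BMO$ if $\|a\|^2:=\sup_\tau\|\E_\tau\int_\tau^T|a_s|^2\dd s\|_\infty<\infty$, where $\tau$ runs over stopping times. We use the following facts from \cite{Kaz}.
\begin{itemize}
\item[(K)] If $a\in\BMO$, then $\int_0^T|a|^2\dd s$ has all moments, and the stochastic exponential $\mathcal E(a)$ of $\int a\cdot\dd B$ is a martingale bounded in $L^{1+\delta}$ for some $\delta>0$. The BMO norms under $\PP$ and under $\mathcal E_T(a)\cdot\PP$ are equivalent, with constants depending only on a bound for $\|a\|$.
\end{itemize}

\subsection{Ambiguity-averse investor and equilibrium strategies}
Nature chooses $q$, which defines $\Q=\mathcal E_T(q)\cdot\PP$ and $B^\Q=B-\int q\,\dd t$. Fix $\gamma>0$ and $\phi,\xi\ge0$. The objective of \cite[Section 4]{KHHY} is
$$J_t=\E^\Q_t[W_T]-\frac{\gamma}{2W_t}\mathrm{Var}^\Q_t[W_T]+\frac{\phi}{3W_t^2}\mathrm{Skew}^\Q_t[W_T]+\E^\Q_t\int_t^T\frac{W_s|q_s|^2}{2\xi\varphi_s}\dd s,$$
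where Skew is the third central moment and $\varphi/W$ is the ambiguity preference function. The case $\xi=0$ is the ambiguity-neutral model of \cite{Mu}. In that case $q=0$ and all terms involving nature are omitted.

Let $m_k(t)=\E^\Q_t[(W_T/W_t)^k]$, write the last term of $J_t$ as $W_t\ell_t$, and put $y=(\ell,m_1,m_2,m_3)$. Then $J_t=W_tF(y_t)$, where
$$F(y)=\ell+m_1-\tfrac\gamma2(m_2-m_1^2)+\tfrac\phi3(m_3-3m_1m_2+2m_1^3).$$
With $K=\mathrm{diag}(1,1,2,3)$, $L=\mathrm{diag}(0,0,1,3)$ and $\gamma_1=\gamma+2\phi m_1$, define
$$N(y)=\nabla F\cdot Ky,\qquad D(y)=-2\nabla F\cdot Ly=\gamma_1m_2-2\phi m_3 .$$
These are the quantities $\delta_1$ and $\delta_3$ of \cite{KHHY}.

\begin{defn}\label{D1}
The pair $(p,q)$ is admissible if $p,q\in\BMO$ and $y$ is bounded. When $\xi>0$, we also require that $\varphi$ be positive and bounded and that $q/\sqrt\varphi\in\BMO$.
\end{defn}

For $y\in\R^4$ and $Z\in\R^{4\times(M+n)}$, with $e_0=(1,0,0,0)$, put
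\begin{align*}
G(a,b)&=\big(r+a\cdot(\theta+b)\big)Ky+KZa+|a|^2Ly+\frac{|b|^2}{2\xi\varphi}e_0,\\
H(a,b)&=\nabla F\cdot\big(G(a,b)+Zb\big).
\end{align*}

\begin{lemma}\label{L1}
{\rm(i)} For an admissible pair, the $m_k$ are bounded away from zero, and for some $Z\in\BMO$
\begin{equation}\label{bsde}
\dd y=-G(p,q)\dd t+Z\dd B^\Q,\qquad y_T=(0,1,1,1).
\end{equation}
Conversely, suppose $p,q,q/\sqrt\varphi,Z\in\BMO$. Then a bounded solution $y$ of \eqref{bsde} whose last three components are positive and bounded away from zero equals $(\ell,m_1,m_2,m_3)$.

{\rm(ii)} Let $a$ be a bounded traded process and let $b/\sqrt\varphi\in\BMO$. Let $J^\varepsilon_t$ be the objective when the admissible pair $(p,q)$ is replaced by $(a,b)$ on $[t,t+\varepsilon)$. For almost every $t$,
$$\frac{J_t^\varepsilon-J_t}{\varepsilon W_t}\longrightarrow H_t(a_t,b_t)-H_t(p_t,q_t)\quad\text{in probability as }\varepsilon\downarrow0 .$$
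\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Thus $H$ gives the first-order gain from a spike deviation, and the game of \cite{Pun,KHHY} takes the following form.

\begin{defn}\label{D2}
An admissible pair is an equilibrium if, $\dd t\otimes\dd\PP$-a.e., $q_t$ minimizes $H_t(p_t,\cdot)$ and $p_t$ maximizes $\inf_bH_t(a,b)$ over traded $a$. When $\xi>0$, we require, as in \cite{KHHY}, that $\varphi=D(y)/N(y)^2$ along the equilibrium.
\end{defn}

Since
$$H(a,b)=\big(r+a\cdot(\theta+b)\big)N+a\cdot Z^\top K\nabla F-\tfrac12D|a|^2+b\cdot Z^\top\nabla F+\frac{|b|^2}{2\xi\varphi},$$
the optimality conditions are equivalent to $D\ge0$ together with
\begin{equation}\label{foc}
(1+\xi)Dp=N\theta+\Big(Z^\top K\nabla F-\xi\frac DNZ^\top\nabla F\Big)^S,\qquad q=-\xi\frac D{N^2}\big(Np+Z^\top\nabla F\big).
\end{equation}
Where $D>0$, the best response is unique. We compare equilibria at a given wealth, that is, through $F(y_t)$.

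\begin{remark}
The amounts invested are linear in wealth, as in \cite{KHHY}, but the proportions may depend on the market history and need not be bounded. We use the BMO class, as in \cite{LXY}, in place of the eighth-order and exponential integrability conditions of \cite[Definition 4.1]{KHHY}. When $\xi>0$, the penalty weight $\varphi$ depends on the equilibrium, so we compare welfare only when $\xi=0$.
\end{remark}

\section{All equilibrium investment strategies in a fair market}
Throughout this section $r=0$, $\theta=0$, $\xi=0$, $\phi>0$ and $g=\gamma/\phi$. The strategy of \cite{Mu,KHHY} is then $p=0$, with value $F=1$.

\begin{lemma}\label{L2}
There is $\alpha\in C^1[0,\infty)$ with $\alpha(0)=3$, $\alpha'<0$ and $\alpha>2$ such that
\begin{equation}\label{ode}
z^2(1+\alpha+z\alpha)\,\alpha'=-2\big[\alpha-3+z\alpha(\alpha-2)\big].
\end{equation}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

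The function $\alpha$ does not depend on any parameter of the model. Define
\begin{gather*}
\kappa(z)=1+\alpha+z\alpha,\qquad \mu(z)=(1+z)(2+z\alpha)^2,\\
\mathsf m(z)=\exp\int_z^g\frac{\alpha(s)}{\kappa(s)}\dd s,\qquad \Gamma(z)=\frac\phi6\big[3g+4-(3z+4)\mathsf m(z)\big].
\end{gather*}

\begin{defn}
A traded process $p$ with $\int_0^T|p|^2\dd t<\infty$ is a stop-loss strategy started at $z_0\in[0,g]$ if there is a $[0,g]$-valued process $z$, starting at $z_0$ and ending at $z_T=g$, such that
\begin{equation}\label{index}
\dd z_t=\mu(z_t)|p_t|^2\dd t-z_t\kappa(z_t)\,p_t\cdot\dd B_t .
\end{equation}
\end{defn}

To explain the name, let $z_0>0$ and put $\underline W_t=W_t\exp(-\int_{z_t}^g\frac{\dd s}{s\kappa(s)})$. It\^o's formula and \eqref{ode} give
$$\dd\log\underline W_t=\big(\tfrac12\alpha(z_t)+1/z_t\big)|p_t|^2\dd t .$$
So $\underline W$ is a rising floor, and $z$ reaches $g$ when wealth meets it. The index $z$ is computed from the prescribed portfolio. It is therefore a function of the market history, which a deviating self does not change.

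\begin{thm}\label{T1}
Let $r=0$, $\theta=0$, $\xi=0$, and let $\gamma,\phi,T>0$ be arbitrary.
\begin{itemize}
\item[(i)] Stop-loss strategies exist for every $z_0\in[0,g]$. Each of them is an equilibrium, with $D=\phi z\,\mathsf m(z)$ and $J_t=W_t(1+\Gamma(z_t))$. The law $\Pi_{z_0}$ of $W_T/W_0$ depends only on $g$ and $z_0$.
\item[(ii)] If the market is complete, there are no other equilibria.
\item[(iii)] Whether or not the market is complete, the set of equilibrium values of $J_0/W_0$ is exactly $[1,1+\Gamma(0)]$.
\item[(iv)] Both $\Gamma(z)$ and the variance of $\Pi_z$ decrease strictly in $z$ and vanish at $z=g$. Moreover, $\lim_{\phi\downarrow0}\Gamma(0)>0$ for fixed $\gamma$, and
$$\frac{\gamma}{3(\gamma+2\phi)}<\mathrm{Var}(\Pi_0)<\frac{\gamma}{2(\gamma+2\phi)} .$$
\end{itemize}
\end{thm}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
A gain on the prescribed portfolio postpones the stop and raises the third moment of future returns. The stock thus acquires a coskewness, which replaces the risk premium in \eqref{foc}. For the baseline preferences $\gamma=2$, $\phi=0.5$ of \cite{KHHY}, the return in the best equilibrium has a standard deviation between $47\%$ and $58\%$ on every horizon.
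\end{remark}

One might hope to discard these equilibria and keep $p=0$. The next result shows that this selection is not stable. Given $A\in\mathcal F_T$, suppose that on $A$ terminal wealth is multiplied by a positive shock $\Xi$ with mean one, independent of $\mathcal F_T$. The only change in Section 2 is that $y_T=(0,1,\E\Xi^2,\E\Xi^3)$ on $A$.

\begin{thm}\label{T2}
In the setting of Theorem \ref{T1}, let the market be complete and fix $z_*\in(0,g)$. There is a compact interval $I\subset(0,\infty)$ such that, for every $A\in\mathcal F_T$ with $\PP(A)>0$, some $I$-valued shock $\Xi$ has the following properties.
\begin{itemize}
\item[(i)] In every equilibrium, the law of the trading return $W_T/W_0$ before the shock is within total variation distance $\PP(A)$ of $\Pi_z$ for some $z\le z_*$.
\item[(ii)] There is exactly one equilibrium with $D$ bounded away from zero. For this equilibrium {\rm(i)} holds with $z=z_*$.
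\end{itemize}
\end{thm}
\begin{proof}See Appendix D.\end{proof}

An investor who did not trade would bear a variance of order $\PP(A)$ from this shock. In equilibrium, the investor takes a gamble whose size does not tend to zero with $\PP(A)$.

\section{Robust equilibrium investment strategies with a risk premium}
\subsection{Constant market coefficients}
Let $r$ and $\theta$ be constant. The solution of \cite{KHHY}, which we call the \emph{benchmark}, is the solution of \eqref{bsde} and \eqref{foc} with $Z=0$:
$$\bar p=\frac{N(\bar y)\,\theta}{(1+\xi)D(\bar y)},\qquad\bar q=-\frac{\xi\theta}{1+\xi},\qquad\bar y'=-G(\bar p,\bar q),\qquad\bar y(T)=(0,1,1,1).$$
Bars denote benchmark values. We make the following assumption.
\begin{itemize}
\item[(B)] The benchmark exists on $[0,T]$ with $\bar D>0$, and with $\bar N>0$ if $\xi>0$.
\end{itemize}
These inequalities say that the second-order condition is strict and that $\varphi$ is positive and finite. Since $\bar D(T)=\gamma$ and $\bar N(T)=1$, (B) holds for all small $T$.

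\begin{thm}\label{T3}
Let $r,\theta$ be constant, $\xi=0$ and $\phi\ge0$, and assume {\rm(B)}. The benchmark is the only equilibrium with $D$ bounded away from zero.
\end{thm}
\begin{proof}See Appendix E.\end{proof}

\begin{thm}\label{T4}
Let $r,\theta$ be constant, $\phi>0$ and $\xi\ge0$, and assume {\rm(B)}. If $\xi>0$, assume also that $n\ge1$. For every sufficiently small $t_1>0$ and every $x_0\in(0,1)$ there is an equilibrium with the following properties.
\begin{itemize}
\item[(i)] $D(y_0)=x_0\bar D(0)$, and $D(y_t)>0$ for all $t$.
\item[(ii)] The pair $(p,q)$ is a function of time and of one exogenous diffusion. It agrees with the benchmark after a stopping time $\tau\in(0,t_1)$.
\item[(iii)] For small $x_0$, the variance $m_2(0)-m_1(0)^2$ exceeds its benchmark value by at least $\bar D(0)/(4\bar\gamma_1(0))$.
\item[(iv)] If $\xi=0$, the diffusion is driven by $B^S$ alone, and $F(y_t)>F(\bar y(t))$ for all $t<\tau$.
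\end{itemize}
These equilibria contain a continuum of distinct investment strategies.
\end{thm}
\begin{proof}See Appendix F.\end{proof}

When $\phi=0$, Lemma \ref{L1} shows that $D=\gamma m_2$ is bounded away from zero. The two theorems therefore give a dichotomy.

\begin{cor}
Let $r,\theta$ be constant and $\xi=0$, and assume {\rm(B)}. The equilibrium is unique if and only if $\phi=0$.
\end{cor}

\subsection{Random market coefficients}
\begin{thm}\label{T5}
Let $r$ and $\theta$ be arbitrary bounded processes, and let $M\ge2$, $n\ge1$, $\xi=0$ and $\phi>0$. Let $\bar p$ be any equilibrium, with moment process $\bar y$, such that $D(\bar y_0)>0$. For every $x_0\in(0,1)$ there are an equilibrium $p$ with $D(y_0)=x_0D(\bar y_0)$ and a stopping time $\tau\in(0,T)$ such that
$$F(y_t)>F(\bar y_t)\ \text{ for }t<\tau,\qquad (p_t,y_t)=(\bar p_t,\bar y_t)\ \text{ for }t\ge\tau .$$
\end{thm}
\begin{proof}See Appendix G.\end{proof}

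\section{Conclusions}
The absence of lottery demand in the known solutions of this model comes from the restriction to deterministic proportions. In a complete fair market without ambiguity, the equilibria are exactly the stop-loss gambles, and a suitable rare shock eliminates the no-trade solution. Under the assumptions of Section 4, gambling equilibria persist with a risk premium, with any degree of ambiguity aversion, and with random coefficients.

We have not classified all equilibria when the risk premium is nonzero. We also do not know whether Theorem \ref{T4} needs the untraded noise when $\xi>0$, or what happens when the weight $\varphi$ is fixed exogenously.

\section*{Appendices}
\appendix
Below, $c$ and $C$ are positive constants that may change from line to line. The \emph{volatility} of an It\^o process is its Brownian integrand, and $Z_k$ is the volatility of $m_k$.

\section{Proof of Lemma \ref{L1}}
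(i) The processes $W^km_k$ and $W\ell+\int W|q|^2/(2\xi\varphi)\dd t$ are $\Q$-martingales. Martingale representation and It\^o's formula give \eqref{bsde}. By Jensen's inequality and (K), $\log m_k\ge k\E^\Q_t\log(W_T/W_t)\ge-C$. Since $|G|\le C(1+|p|^2+|q|^2/\varphi+|p||Z|)$, It\^o's formula for $|y|^2$ gives $Z\in\BMO$.

Conversely, for a solution as stated, $W^km_k$ is a multiple of the stochastic exponential of $\int(kp+Z_k/m_k)\cdot\dd B^\Q$. By (K) it is a martingale, which identifies $m_k$. Since $|W\ell|\le CWm_1$, the process $W\ell$ is of class (D). Localization and monotone convergence then identify $\ell$.

(ii) Let $W^a$ be the wealth generated by $a$ on $[0,T]$, and put $\Delta=G(a,b)+Zb-G(p,q)-Zq$. For the $i$th component of $y$, let $k$ be the corresponding entry of $K$ and put $U=\mathcal E(b)(W^a)^k$. It\^o's formula and Bayes' rule give
\begin{equation}\label{spike}
y^\varepsilon_i(t)-y_i(t)=U_t^{-1}\,\E_t\int_t^{t+\varepsilon}U_s\Delta_i(s)\dd s .
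\end{equation}
Here $\E[\sup U\,(1+\int_0^T|\Delta|\dd s)]<\infty$, by (K) and H\"older's inequality. Apply the Lebesgue differentiation theorem to the $L^1(\PP)$-valued map $s\mapsto U_s\Delta_i(s)$, and then the chain rule to $F$. \qed

\section{Proof of Lemma \ref{L2}}
Let $\alpha_*(z)\in(2,3]$ be the root of $a-3+za(a-2)=0$. It is smooth, with $\alpha_*(0)=3$, $\alpha_*'<0$ and $\alpha_*'(0)=-3$. Equation \eqref{ode} reads
$$z^2\alpha'=-k(z,\alpha)(\alpha-\alpha_*),\qquad k(z,a)=\frac{2[1+z(a+\alpha_*-2)]}{1+a+za}>0 .$$
The solution with $\alpha_j(1/j)=3$ stays between $\alpha_*$ and $3$ on $[1/j,\infty)$. These solutions decrease with $j$. Their limit $\alpha$ solves \eqref{ode} on $(0,\infty)$ and satisfies $\alpha_*\le\alpha\le3$. In particular $\alpha(0+)=3$.

Put $R(z)=\exp\int_1^zk(s,\alpha(s))s^{-2}\dd s$, so that $R(0+)=0$. Then
$$R(z)(\alpha-\alpha_*)(z)=-\int_0^zR(s)\alpha_*'(s)\dd s>0,$$
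which gives $\alpha'<0$ on $(0,\infty)$. By l'H\^opital's rule, $(\alpha-\alpha_*)/z^2\to3/k(0,3)$ as $z\downarrow0$. Hence $\alpha'(z)\to-3$. \qed

\section{Proof of Theorem \ref{T1}}
\emph{Step 1. Change of variables.} For admissible $p$, (K) gives $m_1=1$, and so $m_3\ge m_2^2\ge m_2$. Put
$$z=\frac{D}{\phi m_3}=(g+2)\frac{m_2}{m_3}-2\le g .$$
Let $\zeta$ and $\nu$ be the volatilities of $\log m_3$ and $z$. The equations for $m_2$ and $m_3$ in \eqref{bsde} are equivalent to
\begin{equation}\label{zm}
\begin{aligned}
\dd\log m_3&=-\big(3p\cdot\zeta+3|p|^2+\tfrac12|\zeta|^2\big)\dd t+\zeta\cdot\dd B,\\
\dd z&=\big[(z+2)(2|p|^2+p\cdot\zeta)-(2p+\zeta)\cdot\nu\big]\dd t+\nu\cdot\dd B .
\end{aligned}
\end{equation}
Condition \eqref{foc} reads $Dp=(\phi Z_3-\gamma_1Z_2)^S$. So $p$ is an equilibrium if and only if
\begin{equation}\label{focz}
z\ge0,\qquad\nu^S=-zp-(z+1)\zeta^S .
\end{equation}
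We also have
\begin{equation}\label{val}
F(y)=1+\tfrac\phi6\big[3g+4-(3z+4)m_3\big].
\end{equation}

\emph{Step 2. A conserved quantity.} Let $p$ be an equilibrium. Put $h=\alpha/\kappa$, so that $h'=(\alpha'-\alpha^2)/\kappa^2$. The process
$$\Sigma=\log m_3-\log\mathsf m(z)$$
is bounded, vanishes at $T$ and has volatility $\eta=\zeta+h\nu$. By \eqref{focz},
\begin{equation}\label{sub}
\zeta^S=z\alpha p+\kappa\eta^S,\qquad\nu^S=-z\kappa p-(z+1)\kappa\eta^S .
\end{equation}
The drift of $\Sigma$ is a quadratic form in $(p,\zeta,\nu)$ with bounded coefficients. It splits into a traded and an untraded part. The untraded part is
$$-\tfrac12|\zeta^Z|^2-h\,\zeta^Z\cdot\nu^Z+\tfrac12h'|\nu^Z|^2=-\tfrac12|\eta^Z|^2+\frac{\alpha'}{2\kappa^2}|\nu^Z|^2 .$$
Substitute \eqref{sub} into the traded part. The terms without $\eta^S$ in the drift of $z$ sum to $\mu(z)|p|^2$. The terms without $\eta^S$ in the drift of $\Sigma$ therefore sum to $|p|^2$ times
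\begin{equation}\label{key}
-3z\alpha-3-\tfrac12z^2\alpha^2+h\mu+\tfrac12h'z^2\kappa^2=\tfrac12z^2\alpha'+\frac{\alpha-3+z\alpha(\alpha-2)}{\kappa}=0,
\end{equation}
by \eqref{ode}. Consequently, for some $\lambda$ with $|\lambda|\le C(|p|+|\eta|)$,
$$\dd\Sigma=\eta\cdot(\dd B+\lambda\dd t)+\frac{\alpha'(z)}{2\kappa(z)^2}|\nu^Z|^2\dd t .$$
Since $\lambda\in\BMO$ and $\alpha'<0$, the process $\Sigma$ is a bounded supermartingale under $\mathcal E_T(-\lambda)\cdot\PP$. Hence $\Sigma\ge0$. If $n=0$, it is a martingale, so $\Sigma=0$ and $\eta=0$. Then \eqref{zm} and \eqref{sub} give \eqref{index}. This proves (ii).

\emph{Step 3. Stop-loss strategies are equilibria.} Since $\mu\ge4$ and $z\in[0,g]$, equation \eqref{index} gives $\|p\|^2\le g/4$. Put $m_1=1$, $m_3=\mathsf m(z)$ and $m_2=(z+2)m_3/(g+2)$. Then $\nu=-z\kappa p$ and $\zeta=z\alpha p$, so \eqref{focz} holds. The equations \eqref{zm} follow from \eqref{index} and \eqref{key}. By Lemma \ref{L1}, the $m_k$ are the true conditional moments. So $p$ is an equilibrium, and \eqref{val} gives its value.

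\emph{Step 4. Existence and the law.} Consider
$$\dd\tilde z_s=\mu(\tilde z_s)\dd s-\tilde z_s\kappa(\tilde z_s)\dd\tilde B_s,\qquad\tilde z_0=z_0,$$
where $\tilde B$ is a scalar Brownian motion. The coefficients are $C^1$. Variation of constants shows that $\tilde z_s>0$ for $s>0$. The hitting time $\tau_g$ of $g$ has mean at most $g/4$. Since $\int_0^T(T-t)^{-1}\dd t=\infty$, we get a stop-loss strategy by taking $|p_t|=(T-t)^{-1/2}$ in a fixed traded direction until $z$ hits $g$, and $p=0$ afterwards.

For any stop-loss strategy, put $\chi_t=\int_0^t|p|^2\dd s$. The Dambis--Dubins--Schwarz theorem and pathwise uniqueness give $z_t=\tilde z_{\chi_t}$, on an enlarged space if necessary. The diffusion $\tilde z$ is nondegenerate at $g$, so it exceeds $g$ immediately after $\tau_g$. Thus $\chi_T\le\tau_g$, with equality on $\{z_T=g\}$. On that event
\begin{equation}\label{law}
W_T/W_0=\exp(\tilde B_{\tau_g}-\tau_g/2).
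\end{equation}
This completes the proof of (i).

\emph{Step 5. Values.} Direct differentiation gives
$$\big((3z+4)\mathsf m\big)'=\frac{(3-\alpha)\mathsf m}{\kappa},\qquad\big((z+2)\mathsf m\big)'=\frac{(1-\alpha)\mathsf m}{\kappa}.$$
These prove the monotonicity in (iv). The first identity also gives
$$\Gamma(0)=\frac{3\gamma+4\phi}{6}\Big[1-\exp\Big(-\int_0^g\frac{3-\alpha}{(3z+4)\kappa}\dd z\Big)\Big],$$
which has a positive limit as $\phi\downarrow0$. From $2<\alpha<3$ we get $1+2g/3<\mathsf m(0)<1+3g/4$. The variance bounds follow, because $\mathrm{Var}(\Pi_0)=2\mathsf m(0)/(g+2)-1$.

In any equilibrium, $F(y)$ is affine in $(m_2,m_3)$ and has drift $-\frac12D|p|^2\le0$. So $F(y_0)\ge1$. By $\Sigma\ge0$ and \eqref{val}, $F(y_0)\le1+\Gamma(z_0)\le1+\Gamma(0)$. Together with (i), this proves (iii). \qed

\section{Proof of Theorem \ref{T2}}
Let $S$ be the scale function given by $S(g)=0$ and $S'(z)=-\exp\int_z^g2\mu(s)(s\kappa(s))^{-2}\dd s$. It is strictly decreasing, and $S(0+)=\infty$. Choose $z_A\in(0,z_*]$ with $\PP(A)S(z_A)=S(z_*)$.

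Let $\Xi$ have the two-point law with the same first three moments as $\Pi_{z_A}$, given by Gaussian quadrature. For $z\in[0,z_*]$, the law $\Pi_z$ is nondegenerate and carried by $(0,\infty)$, and these moments are continuous in $z$. Hence the two nodes are positive and continuous in $z$. They lie in a compact interval $I\subset(0,\infty)$ that does not depend on $A$.

With this shock we still have $m_1=1$, $m_3\ge m_2$ and $\Sigma_T=0$. So Steps 1--3 of Appendix C apply. The equilibria are exactly the strategies for which \eqref{index} has a $[0,g]$-valued solution ending at $z_A$ on $A$ and at $g$ off $A$.

If $z_0>0$, then $S(z_t)$ is a nonnegative local martingale. Hence $S(z_0)\ge\PP(A)S(z_A)=S(z_*)$. Thus $z_0\le z_*$ in every equilibrium. Since \eqref{law} holds off $A$, this proves (i).

Finally, $D$ is bounded away from zero if and only if $S(z)$ is bounded, and in that case $S(z_t)=S(z_A)\PP(A\mid\mathcal F_t)$. Conversely, this formula defines a process $z$ in $[z_A,g]$ with $z_0=z_*$. Martingale representation then gives a unique $p$ satisfying \eqref{index}. This proves (ii). \qed

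\section{Proof of Theorem \ref{T3}}
Take an equilibrium with $D\ge c$. Let $t_0$ be the least deterministic time such that $y=\bar y$ on $[t_0,T]$ almost surely, and suppose $t_0>0$. All norms below are taken on $[t_0-\varepsilon,t_0]$, and constants do not depend on $\varepsilon$.

We use one estimate three times. Suppose that $U$ is bounded, $U_{t_0}=0$ and $\dd U=f\dd t+\eta\cdot(\dd B+\lambda\dd t)$, with $\|\lambda\|\le C$ and $|f|\le|a||b|$. Then
\begin{equation}\label{est}
\|U\|_\infty+\|\eta\|\le C\|a\|\,\|b\| .
\end{equation}
To see this, remove $\lambda$ by (K) and take conditional expectations in the equations for $U$ and $U^2$.

First take $U=m_1-\bar m_1(t_0)$, with $\lambda=-p$ and $|f|\le C(1+|p|)$. Since $\|1\|=\sqrt\varepsilon$, we get $\|m_1-\bar m_1(t_0)\|_\infty+\|Z_1\|\le C\sqrt\varepsilon$.

Next let $U$ be $\phi m_3-\bar\gamma_1(t_0)m_2$ minus its value at $t_0$, and let $\eta$ be its volatility. By \eqref{foc},
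$$Dp=\eta^S+e,\qquad|e|\le C\big(1+|Z_1|+\sqrt\varepsilon|Z_2|\big),$$
so $\|e\|\le C\sqrt\varepsilon$. The drift of $U$ is $O(1)+p\cdot k$ for a traded $k$ with $|k|\le C(1+|p|+|Z|)$. Apply \eqref{est} with $\lambda=k/D$ and $f=O(1)+e\cdot k/D$. This gives $\|\eta\|\le C\sqrt\varepsilon$, and hence $\|p\|\le C\sqrt\varepsilon$.

Finally, \eqref{foc} gives $|p-\bar p|\le C(|y-\bar y|+|Z|)$. The drift of $y-\bar y$ is therefore at most $C(1+|p|)(|y-\bar y|+|Z|)$ in norm. By \eqref{est} with $\lambda=0$,
$$\|y-\bar y\|_\infty+\|Z\|\le C\sqrt\varepsilon\,\big(\|y-\bar y\|_\infty+\|Z\|\big).$$
For small $\varepsilon$ this contradicts the choice of $t_0$. So $y=\bar y$, $Z=0$ and $p=\bar p$. \qed

\section{Proof of Theorem \ref{T4}}
We use $D$ and $v=(\ell,m_1,F)$ as coordinates. For fixed $(\ell,m_1)$ with $m_1>0$, the pair $(D,F)$ is an invertible affine function of $(m_2,m_3)$. So $y=\mathcal Y(D,v)$ with $\mathcal Y$ analytic. Direct computation gives
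\begin{equation}\label{id}
\begin{gathered}
\partial_D\mathcal Y=\Big(0,0,-\frac1{2\gamma_1},-\frac3{4\phi}\Big),\qquad K\nabla F\cdot\partial_D\mathcal Y=-\frac14,\qquad\nabla N\cdot\partial_D\mathcal Y=-\frac{\gamma}{4\gamma_1},\\
\nabla D\cdot Ly=D-4\phi m_3,\qquad(\nabla v)Ly=(0,0,-D/2).
\end{gathered}
\end{equation}
Thus on the segment $\{\mathcal Y(x\bar D,\bar v):0\le x\le1\}$, the $m_k$ and $N$ are at least their benchmark values. The benchmark solves an analytic differential equation, so it is analytic near $[0,T]$. All constants below are uniform in $t_1\in[0,T]$.

\emph{Step 1. Reduction to a differential equation.} Let $\mathsf n$ be a unit vector with $\rho=|\mathsf n^S|>0$, and let $\Lambda>0$. Put $s=\sqrt{t_1-t}$ and $\varsigma=1/(\sqrt\Lambda\,s)$. Until $X$ hits $1$, we look for a solution of the form
$$y_t=\mathcal Y\big(\bar D(t)X_t,v(s,X_t)\big),\qquad\dd X=\varsigma^2\beta\,\dd t+\varsigma\,\mathsf n\cdot\dd B^\Q .$$
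Then $Z=\varsigma y_x\mathsf n^\top$, where $y_x=\bar D\partial_D\mathcal Y+(\partial_v\mathcal Y)v_x$. Let $F_x$ be the last component of $v_x$. Condition \eqref{foc} says that $(p,q)=\varsigma(\hat p,\hat q)$, where
\begin{equation}\label{hat}
x\hat p=\frac{\sqrt\Lambda\,sN\theta+(K\nabla F\cdot y_x-\xi DF_x/N)\,\mathsf n^S}{(1+\xi)\bar D},\qquad\hat q=-\frac{\xi D}{N^2}(N\hat p+F_x\mathsf n).
\end{equation}
Then $G=\varsigma^2\hat G$, where
$$\hat G=\big(\Lambda s^2r+\hat p\cdot(\sqrt\Lambda\,s\theta+\hat q)\big)Ky+(\hat p\cdot\mathsf n)Ky_x+|\hat p|^2Ly+\frac{\xi D}{2N^2}|N\hat p+F_x\mathsf n|^2e_0 .$$
For a function $f$ of $y$, put $\mathcal B_f=-\nabla f\cdot\hat G+\frac12\nabla^2f(y_x,y_x)$. The dynamics \eqref{bsde} hold if the drifts of $D$ and $v$ are $\varsigma^2\mathcal B_D$ and $\varsigma^2\mathcal B_v$. The first requirement defines
$$\beta=\big(\mathcal B_D-\Lambda s^2x\bar D'(t)\big)/\bar D(t).$$
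The second, together with continuity at $X=1$, becomes
\begin{equation}\label{pde}
x^2(v_{xx}-\Lambda sv_s)+\mathcal N(s,x,v,v_x)=0,\qquad v(s,1)=\bar v(t_1-s^2),
\end{equation}
where $\mathcal N=2x^2(\beta v_x-\mathcal B_v)$.

By \eqref{id} and \eqref{hat}, the functions $x\hat p$, $\hat q$, $x\mathcal B_v$ and $x^2\beta$ are analytic in $(s,x,v,v_x)$, also at $x=0$. This holds wherever $m_1>0$, provided $N\neq0$ when $\xi>0$. The function $\mathcal N(0,\cdot)$ does not depend on $\Lambda$. At $x=0$ we have $\mathcal N=2(x^2\beta)v_x$, so
\begin{equation}\label{b}
\partial_{v_x}\mathcal N(0,0,v,0)=b\,\mathrm{Id},\qquad b=\frac{\phi m_3\rho^2}{2(1+\xi)^2\bar D}.
\end{equation}

\emph{Step 2. The profile at $s=0$.} In this step bars refer to time $t_1$. We choose $\mathsf n$ and find $v_0\in C^1[0,1]\cap C^2(0,1]$ such that
\begin{equation}\label{prof}
\tfrac12v_0''+\beta v_0'=\mathcal B_v,\qquad v_0(1)=\bar v,\qquad|v_0'(x)|\le C\sqrt x .
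\end{equation}
Along this profile the $m_k$, and $N$ if $\xi>0$, will be bounded away from zero. At $x=0$ the variance will exceed its benchmark value by at least $\bar D/(3\bar\gamma_1)$.

Suppose first that $\xi=0$, and take $\mathsf n$ traded. Put $\bar z=\bar D/(\phi\bar m_3)$ and consider the curve
$$\ell=0,\quad m_1=\bar m_1,\quad m_3=\bar m_3\exp\int_z^{\bar z}\frac\alpha\kappa,\quad m_2=\frac{\phi(z+2)m_3}{\bar\gamma_1},\qquad0\le z\le\bar z .$$
When $r$ and $\theta$ vanish, equations \eqref{zm} and \eqref{focz} have the same form for every constant $m_1$. By \eqref{key}, the motion \eqref{index} on this curve satisfies the dynamics \eqref{bsde} and \eqref{foc}. Since $\dd D/\dd z=\phi m_3(1+\alpha)/\kappa>0$, we can parametrize the curve by $x=D/\bar D$. It then solves the equation in \eqref{prof}, with
\begin{equation}\label{slope}
v_0'=\Big(0,0,-\bar D\,\frac{3-\alpha}{6(1+\alpha)}\Big)=O(x).
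\end{equation}
At $x=0$ we have $m_3>\bar m_3(1+2\bar z/3)$, and hence $m_2-\bar m_2>\bar D/(3\bar\gamma_1)$.

Now let $\xi>0$. Since $n\ge1$, we may take $\rho$ small. For continuous $w=(w_\ell,w_m,w_F)$, put $v(x)=\bar v-\int_x^1w$. Suppose that $\|w\|_\infty$ is below a small constant that does not depend on $\rho$. By \eqref{id} and \eqref{hat}, $c\rho/x\le|\hat p|\le C\rho/x$ and $|\hat q^S|\le C\rho$. Every term of $\nabla^2F(y_x,y_x)$ contains the factor $w_m$. Hence, with constants independent of $\rho$,
$$\beta\ge\frac{c\rho^2}{x^2}-C,\qquad|\mathcal B_{m_1}|\le\frac{C\rho^2}{x},\qquad|\mathcal B_v|\le C\Big(\frac{\rho^2}x+|w|^2+|w_m|\Big).$$
Define
$$(\mathcal Tw)(x)=2\int_0^x\exp\Big(-2\int_a^x\beta\Big)\mathcal B_v(a)\dd a .$$
For $\epsilon>0$,
$$\int_0^xe^{-\epsilon(1/a-1/x)}\frac{\dd a}a=\int_0^\infty\frac{e^{-\epsilon a}\dd a}{a+1/x}\le\frac12\sqrt{\frac{\pi x}\epsilon}.$$
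Taking $\epsilon=2c\rho^2$, we obtain for a fixed constant $C_1$
$$|(\mathcal Tw)_m|\le C_1\rho\sqrt x,\qquad|\mathcal Tw|\le C_1\big(\rho\sqrt x+x\|w\|_\infty^2+x\|w_m\|_\infty\big).$$
Put $C_2=C_1(2+C_1)$. For small $\rho$, the map $\mathcal T$ preserves the closed convex set
$$\{w:\ |w_m|\le C_1\rho\sqrt x,\ \ |w|\le C_2\rho\sqrt x\}.$$
The image is equicontinuous. Near $0$ this follows from the bound by $\sqrt x$, and elsewhere from $(\mathcal Tw)'=2\mathcal B_v-2\beta\,\mathcal Tw$. Dominated convergence then shows that $\mathcal T$ is continuous. Schauder's theorem gives a fixed point, which yields \eqref{prof}. By \eqref{id}, the excess variance at $x=0$ is $\bar D/(2\bar\gamma_1)+O(\rho)$. We now fix a sufficiently small $\rho$.

\emph{Step 3. A linear estimate.} Let $\mathcal X$ be the space of $U\in C^1[0,1]\cap C^2(0,1]$ such that $U(1)=0$ and $x^2U''\to0$ at $0$. Let $b>0$ be given by \eqref{b} at $v_0(0)$, and put
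$$\mathcal L_\lambda U=x^2U''+bU'-\lambda x^2U .$$
For $f\in C[0,1]$, the unique solution of $\mathcal L_0U=f$ in $\mathcal X$ satisfies
\begin{equation}\label{L0}
U'(x)=\int_0^xa^{-2}e^{b/x-b/a}f(a)\dd a,\qquad\|U'\|_\infty\le\|f\|_\infty/b .
\end{equation}
Let $\lambda$ be large. Put $\delta=\lambda^{-1/3}$, $\chi=\lambda^{-1}(x+\delta)^{-2}$ and $\omega=x/(x+\delta)$. Then
$$\mathcal L_\lambda\chi\le-(1-6\delta)\omega^2-2b(1-\omega)^3\le-c .$$
Suppose that $U\in\mathcal X$ and $\mathcal L_\lambda U=f$ with $\|f\|_\infty\le1$. For large $C$ we have $\mathcal L_\lambda(C\chi\pm U)<0$. This excludes a negative interior minimum of $C\chi\pm U$. It also excludes a minimum at $0$, because the derivative there is negative. So $|U|\le C\chi$, which gives $|U|\le C\delta$ and $|\lambda x^2U|\le C$. By \eqref{L0}, $|U'|+|x^2U''|\le C$.

Interpolation gives $|U'|\le C\sqrt\delta/a$ on $[a,1]$ for $a\le1/2$. Taking $a=\delta^{1/3}$, we conclude that
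\begin{equation}\label{lin}
\|U\|_{C^1}+\|x^2U''\|_\infty\le C\|\mathcal L_\lambda U\|_\infty,\qquad\|U\|_\infty+\|\sqrt x\,U'\|_\infty\le C\delta^{1/6}\|\mathcal L_\lambda U\|_\infty .
\end{equation}
In particular, $\mathcal L_\lambda$ is injective. Since $\mathcal L_0^{-1}$ is compact on $C[0,1]$, the Fredholm alternative shows that $\mathcal L_\lambda$ maps $\mathcal X$ onto $C[0,1]$.

\emph{Step 4. Solution of \eqref{pde}.} Write
$$v=v_0(x)+\bar v(t_1-s^2)-\bar v(t_1)+U,\qquad U=\sum_{j\ge1}s^jU_j(x),\quad U_j\in\mathcal X^3 .$$
By \eqref{b} and \eqref{prof}, the linearization of \eqref{pde} at $v_0$ acts on the coefficient $U_j$ as
$$\mathcal M_j=\mathcal L_{j\Lambda}+\mathsf A(x)\partial_x+\mathsf B(x).$$
The continuous matrices $\mathsf A$ and $\mathsf B$ do not depend on $j$ or $\Lambda$, and they satisfy $|\mathsf A|\le C\sqrt x$ and $|\mathsf B|\le C$. By \eqref{lin}, we can fix $\Lambda$ so large that every $\mathcal M_j$ with $j\ge1$ is invertible and satisfies the first estimate in \eqref{lin}, uniformly in $j$.

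Equation \eqref{pde} now reads $\sum_js^j\mathcal M_jU_j=\mathcal R(s,x,U,U_x)$. Here $\mathcal R$ is a power series in $(s,U,U_x)$ whose coefficients lie in $C[0,1]$ and grow at most geometrically, by Cauchy's estimates. Each of its terms either contains $s$ or is at least quadratic in $(U,U_x)$.

Give series $f=\sum_{j\ge1}s^jf_j$ the norm $|f|_*=\sum_js_0^j\|f_j\|_\infty$, which is submultiplicative. Put $U_j=\mathcal M_j^{-1}f_j$. Near zero, the map $f\mapsto\mathcal R(s,x,U,U_x)$ has norm at most $C(s_0+|f|_*^2)$ and local Lipschitz constant at most $C(s_0+|f|_*)$. For small $s_0$, it is a contraction of the ball of radius $2Cs_0$. Its fixed point gives a classical solution of \eqref{pde} for $0\le s<s_0$ and $0<x\le1$, with
\begin{equation}\label{close}
\|U(s,\cdot)\|_{C^1}\le Cs,\qquad U(s,1)=0 .
\end{equation}

\emph{Step 5. Verification.} Take $t_1<\min(T,s_0^2)$ small. By \eqref{close}, the $m_k$, and $N$ if $\xi>0$, stay bounded away from zero. The function $\hat q$ is bounded. Also $x^2\beta$ is close to $b/2$ for small $x$, so $\beta-\mathsf n\cdot\hat q\ge c/x^2-C$. Under $\PP$, solve
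$$\dd X=\varsigma^2(\beta-\mathsf n\cdot\hat q)\dd t+\varsigma\,\mathsf n\cdot\dd B,\qquad X_0=x_0,$$
and stop $X$ at its hitting time $\tau$ of $1$. The coefficients are locally Lipschitz in $x\in(0,1]$. The drift of $-\log X$ is at most $C\varsigma^2$, so $X$ does not reach $0$ before $t_1$. For large $C'$, the drift of the bounded process $e^{C'X}$ is at least $c\varsigma^2/X^2$. Therefore
$$(\varsigma/X)\mathbf 1_{[0,\tau\wedge t_1)}\in\BMO .$$
Since $\int_0^{t_1}\varsigma^2\dd t=\infty$, it follows that $\tau<t_1$ almost surely.

Use \eqref{hat} before $\tau$ and the benchmark afterwards, and put $\varphi=D/N^2$ if $\xi>0$. The process $y$ is continuous and bounded, and it satisfies \eqref{bsde} and \eqref{foc}. Before $\tau$, each of $|p|$, $|q|$, $|q|/\sqrt\varphi$ and $|Z|$ is at most $C\varsigma/X$. By Lemma \ref{L1}, this is an equilibrium satisfying (i) and (ii).

Part (iii) follows from Step 2 and \eqref{close}. If $\xi=0$, then \eqref{slope} and \eqref{close} give $F(y_t)-F(\bar y(t))\ge(c-Cs)(1-X_t)$, which proves (iv). Finally, $p_t$ is continuous at $t=0$, and $|p_0|$ is continuous in $x_0$ and tends to infinity as $x_0\downarrow0$. So there is a continuum of distinct investment strategies. \qed

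\begin{remark}
For these equilibria the limit in Lemma \ref{L1}(ii) holds at every state, as required in \cite{KHHY}, when $a$ is constant and $b$ is constant or nature's best reply. Indeed, the integrand in \eqref{spike} is continuous near any state with $t<t_1$ and $0<x<1$. The probability of leaving a fixed neighbourhood within time $\varepsilon$ is $o(\varepsilon^j)$ for every $j$, so by H\"older's inequality that event contributes $o(\varepsilon)$. After absorption the benchmark applies.
\end{remark}

\section{Proof of Theorem \ref{T5}}
\emph{Step 1. A family of curves.} Write $\bar D=D(\bar y)$. For a smooth function $\psi$ on $[0,1]$ with $\psi(1)=0$, put
$$Y(\bar y,x)=\mathcal Y\big(x\bar D,\ (0,\bar m_1,F(\bar y)+\psi(x))\big),$$
so that $Y(\bar y,1)=\bar y$. With unbarred quantities evaluated at $Y$, define
$$\varpi=K\nabla F\cdot Y_x,\qquad b=\bar D^{-1}\big[4\phi m_3-D-D\,(\nabla D\cdot KY_x)/\varpi\big].$$
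For $\psi=0$, \eqref{id} gives $\varpi=-\bar D/4$ and $\nabla D\cdot KY_x=7\bar D/2$. Hence $b=(4\phi m_3+13D)/\bar D>0$. Let $b_0$ be this value at $(\bar y_0,0)$. Now choose
$$\psi'(x)=-c_0\delta\log(1+x/\delta),\qquad c_0=\frac{\bar D_0}{3b_0},$$
and put
$$a=\frac{\bar D-2b|\psi'(x)|/x}{|\psi''(x)|},\qquad\text{where }|\psi''(x)|=\frac{c_0\delta}{x+\delta}.$$
As $\delta\downarrow0$, we have $\psi\to0$ in $C^1$. Also $|\psi'|/x\le c_0$, with equality in the limit $x=0$, and $|\psi'|/x\to0$ uniformly away from $0$. We can therefore fix $\delta$ and a radius $\eta$ such that the following hold for $|\bar y-\bar y_0|\le\eta$ and $x\in[0,1]$. The $m_k$, $b$ and $\bar D$ are bounded away from zero, $\varpi\le-\bar D_0/8$, and the numerator of $a$ is at least $\bar D_0/4$. Moreover,
\begin{equation}\label{ab}
a-x\bar D^2/\varpi^2\ge c,\qquad a(\bar y,0)<2b(\bar y,0).
\end{equation}
The first inequality follows from $a\ge\bar D_0(x+\delta)/(4c_0\delta)$. The second holds because $a(\bar y,0)$ and $b(\bar y,0)$ are both close to $b_0$.

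\emph{Step 2. The clock.} Put
$$k=1+|\bar p|+|\bar Z|,\qquad d_t=(1-t/T)\big(1-|\bar y_t-\bar y_0|^2/\eta^2\big),\qquad\varsigma=\frac k{\epsilon d},$$
where $\epsilon>0$ is small. Let $\tau_0\le T$ be the first zero of $d$. The drift of $d$ is $O(k^2)$ and its volatility is $O(k)$. So $\log d$ has a finite limit at $\tau_0$ on the event $\{\int_0^{\tau_0}\varsigma^2\dd t<\infty\}$. That event is therefore null. Before $\tau_0$ the integral is finite and $k\le\epsilon\varsigma$.

\emph{Step 3. Matching the dynamics.} Since $M\ge2$, there is a traded unit vector process $\mathsf e$ orthogonal to $\bar m_1\theta+\bar Z_1^S$. Let $\mathsf f$ be a unit vector with $\mathsf f^S=0$. Put
$$p=\bar p+\frac{\varsigma\,\mathsf e}{\sqrt X},\qquad y=Y(\bar y,X),\qquad\dd X=\frac{\varsigma^2\beta}X\dd t+\varsigma\,\nu\cdot\dd B,\qquad\nu=\nu^S+s\mathsf f .$$
The unknowns are $\nu^S$, $\beta$ and the scalar $s$. We have $m_1=\bar m_1$ and $Z_1=\bar Z_1$, so the equation for $m_1$ holds by the choice of $\mathsf e$. Also $Z=\varsigma(Y_x\nu^\top+O(\epsilon))$. Here and below, the $O(\epsilon)$ terms are uniform in $X\in(0,1]$ and do not depend on $s$.

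Condition \eqref{foc} determines
$$\nu^S=\bar D\sqrt X\,\mathsf e/\varpi+O(\epsilon).$$
It remains to match the drifts of $D(y)=X\bar D$ and $F(y)=F(\bar y)+\psi(X)$ with those required by \eqref{bsde}. Every term of the Hessians of $D$ and $F$ involves the variable $m_1$. Since $Z_1=\bar Z_1$, their It\^o terms have the form $\varsigma^2(O(\epsilon)+O(\epsilon)s)$.

Multiply the drift equation for $D$ by $X/(\varsigma^2\bar D)$ and use \eqref{id}. It becomes
$$\beta=b+O(\epsilon)+O(\epsilon)s .$$
By \eqref{foc}, $\nabla F\cdot G=rN+\frac12D|p|^2$. After division by $\varsigma^2$, the drift equation for $F$ is therefore
$$\psi'\beta/X+\tfrac12\psi''\big(|\nu^S|^2+s^2\big)=-\tfrac12\bar D+O(\epsilon)+O(\epsilon)s .$$
Eliminating $\beta$ leaves the quadratic equation
$$s^2=a-X\bar D^2/\varpi^2+O(\epsilon)+O(\epsilon)s .$$
For small $\epsilon$, \eqref{ab} shows that it has a unique positive root, which is simple. With this root, $\beta=b+O(\epsilon)\ge c$ and $|\nu|^2=a+O(\epsilon)$.

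\emph{Step 4. Verification.} The coefficients $\beta$ and $\nu$ are locally Lipschitz in $X\in(0,1]$, uniformly in time and over sample paths. So the equation for $X$, with $X_0=x_0$, has a strong solution until $\tau_0$ or until $X$ leaves $(0,1)$. By \eqref{ab}, $|\nu|^2<2\beta$ for small $X$. Hence the drift of $-\log X$ is at most $C\varsigma^2$, and $X$ does not reach $0$ before $\tau_0$.

Let $\tau$ be the hitting time of $1$. Since $X$ is bounded and $\beta\ge c$,
$$(\varsigma/\sqrt X)\mathbf 1_{[0,\tau\wedge\tau_0)}\in\BMO .$$
By Step 2, $\tau<\tau_0$ almost surely. Continue with $(\bar p,\bar y)$ from $\tau$ on. Then $y$ is continuous and bounded, the $m_k$ are bounded away from zero, $p,Z\in\BMO$, $D\ge0$, and \eqref{bsde} and \eqref{foc} hold. By Lemma \ref{L1}, $p$ is an equilibrium. For $t<\tau$ we have $F(y_t)-F(\bar y_t)=\psi(X_t)>0$. \qed

\end{document}
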